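# The Fewest Links for Minimum-Energy Consensus from a Generic Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many links a network of linear agents needs in order to reach consensus from a given initial state with exactly the energy of the best centralized controller. The $N\ge d+2$ agents are identical and stabilizable, with $d\ge1$ unstable eigenvalues and none on the imaginary axis. They use the Riccati controller of Zhang and Hu, with edge weights that may be negative and may depend on the initial state. For almost every initial state, the answer is exactly $dN-d(d+1)/2$. The graph must be rigid in $\mathbb R^d$, and it suffices to order the agents suitably and link each to the next $d$. No other common static gain does better if the centralized closed-loop matrix of an agent is nonderogatory and $N$ exceeds the state dimension. We also determine for which $d$ negative weights can be necessary. For $d=1,2,3$, the minimum is attained with positive weights on a path, an outerplanar graph and a planar graph, respectively. For every $d\ge4$ and $N=2d$, there is a set of initial states of positive measure on which the minimum requires a negative weight.

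## 1 Introduction

Unstable agents have to spend control energy to agree with each other. When each agent measures only its differences from a few neighbours, one expects it to spend more. Links are costly too, so it is useful to know how many can be removed before any energy is lost.

Thunberg and Hu (2016) minimize the consensus energy with no constraint on the topology, and obtain a feedback on the complete graph with equal weights. Zhang and Hu (2016) fix the graph, take the gain from an Algebraic Riccati Equation (ARE), and minimize an upper bound on the energy over the edge weights. They allow negative weights, which they interpret as competition between agents, and they identify the equally weighted complete graph as the unique best design. Their bound holds for all initial states at once. The cost in their original problem, however, belongs to one initial state, and for that cost the complete graph is far from necessary. We look for the sparsest graph that can replace it.

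The question turns out to ask for a sparse Laplacian whose second eigenspace contains a prescribed subspace. Such eigenspaces are related to configurations of maximal variance by Sun et al. (2006), Göring et al. (2008) and Osting (2022), who take the graph as given. Lin and Shirazi (2024) study the realization of one prescribed Fiedler vector. Babecki et al. (2023) study positively weighted subgraphs that preserve the first eigenpairs of a graph, and the number $dN-d(d+1)/2$ appears there as a heuristic threshold for sparsification. Lovász (2001) and Izmestiev (2010) construct matrices with a prescribed second eigenspace from convex polytopes. As Babecki and Shiroma (2022) point out, those matrices carry vertex weights and are not Laplacians.

Rigidity theory gives the best upper bounds that we could extract from earlier work. A generic universally rigid framework has a positive semidefinite stress matrix of maximal rank (Gortler and Thurston, 2014). Adding a large multiple of that matrix to a solution of the eigenvector equations solves our problem on the same graph. The frameworks of Alfakih et al. (2013) then give $(d+1)N-(d+1)(d+2)/2$ links, and those of Kelly and Micheletti (2014) give $dN-d(d+1)/2+1$ links for $d=2,3$. This route cannot reach the minimum, since a generic minimally rigid framework has no stress.

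Our main contribution is the exact minimum for every $d$. Under the assumptions of Section 3, we prove the following.

1. For almost every initial state, a graph that is not rigid in $\mathbb R^d$ loses a positive amount of energy, and tuning its weights cannot make the loss arbitrarily small.
2. For almost every initial state, an explicit Laplacian of bandwidth $d$ loses no energy. The minimum is therefore $dN-d(d+1)/2$ links, and no agent needs more than $2d$ neighbours.
3. Nonnegative weights attain this minimum for all $N$ and almost all initial states if and only if $d\le3$.

The third result includes a statement of independent interest. For any distinct points in $\mathbb R^3$ with centroid zero, there is a positively weighted planar graph whose second Laplacian eigenspace contains their coordinate vectors.

Section 2 fixes the notation, and Section 3 states the problem. Sections 4.1 and 4.2 prove the lower and upper bounds, and Section 4.3 treats other gains. Sections 4.4 and 4.5 concern competition. Section 5 concludes.

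## 2 Notations and Preliminaries

We write $\mathbf 1$ for the all-one vector, $e_i$ for the coordinate vectors and $\|\cdot\|_F$ for the Frobenius norm. Let
$$\Pi=I-\tfrac1N\mathbf 1\mathbf 1^T,\qquad E_{ij}=(e_i-e_j)(e_i-e_j)^T,\qquad M(N,d)=dN-\tfrac12d(d+1).$$

A *Laplacian on* an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, with $\mathcal V=\{1,\dots,N\}$, is a matrix $L=\sum_{ij\in\mathcal E}w_{ij}E_{ij}$ with real weights. Its *links* are the pairs with $w_{ij}\ne0$. It is *cooperative* if all $w_{ij}\ge0$. Every symmetric matrix that annihilates $\mathbf 1$ is a Laplacian on the complete graph.

A *configuration* is a matrix $p\in\mathbb R^{N\times d}$ with rows $p_i^T$. Define
$$\mathcal S_{\mathcal G}(p)=\operatorname{span}\{E_{ij}p:ij\in\mathcal E\}=\{Lp: L\text{ is a Laplacian on }\mathcal G\}.$$
Since $2E_{ij}p$ is the gradient of $\|p_i-p_j\|^2$, this is the row space of the rigidity matrix. Let $r(\mathcal G)$ be its largest dimension over all $p$. The configurations attaining it are called *regular*. They form an open set of full measure.

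For $N\ge d+1$, the complete graph has $r=M(N,d)$. A graph is (generically) *rigid in $\mathbb R^d$* if $r(\mathcal G)=M(N,d)$; see Asimow and Roth (1978). A rigid graph thus has at least $M(N,d)$ edges. For $d=1$, rigid means connected.

## 3 Problem Formulation

Consider the agents and controls
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=K\sum_jw_{ij}(x_i-x_j),\qquad x_i\in\mathbb R^n. \tag{1}$$
Throughout, $(A,B)$ is stabilizable, and $A$ has no eigenvalue on the imaginary axis. It has $d\ge1$ eigenvalues in the open right half-plane, counted with multiplicity, and $N\ge d+2$.

Let $X$ and $U$ be the matrices with rows $x_i^T$ and $u_i^T$, and put $\bar X=\Pi X$. Then $U=L\bar XK^T$. Consensus means $\bar X(t)\to0$, and the energy is $J=\int_0^\infty\|U\|_F^2\,dt$.

Let $P_0\succeq0$ be the stabilizing solution of the ARE
$$A^TP_0+P_0A-P_0BB^TP_0=0,$$
and put $K_0=-B^TP_0$. The kernel of $P_0$ is the stable subspace of $A$, so $P_0=Z^TZ$ with $Z\in\mathbb R^{d\times n}$ of rank $d$. The initial state determines the configurations
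$$p=X(0)Z^T,\qquad \Xi=\Pi p.$$
The rows $\xi_i^T$ of $\Xi$ sum to zero. Since $Z$ is onto, a property of almost every $p$ holds for almost every initial state.

Differentiate $\operatorname{tr}(\bar XP_0\bar X^T)$ and complete the square. For any input that yields consensus, distributed or not, this gives
$$\int_0^\infty\|\Pi U\|_F^2\,dt=\|\Xi\|_F^2+\int_0^\infty\|\Pi U-\bar XK_0^T\|_F^2\,dt. \tag{2}$$
The *centralized energy* is therefore $J_0=\|\Xi\|_F^2$. It is attained by $L=\Pi$ and $K=K_0$, as in Thunberg and Hu (2016).

The controller of Zhang and Hu (2016) uses $K=K_0$ and a Laplacian with $L\succeq\Pi$. We call such a Laplacian *admissible*, and we take $K=K_0$ everywhere except in Section 4.3. Let $t_2,\dots,t_N$ be orthonormal eigenvectors of an admissible $L$ in $\mathbf 1^\perp$, with eigenvalues $1\le\sigma_2\le\dots\le\sigma_N$. By Sections 4.1 and 4.2 of that paper, consensus is reached from every state, and
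$$J=\sum_{k=2}^N\phi(\sigma_k)\,\|t_k^T\Xi\|^2,\qquad \phi(\sigma)=\frac{\sigma^2}{2\sigma-1}. \tag{3}$$
The function $\phi$ is convex and strictly increasing on $[1,\infty)$, and $\phi(1)=1$. Hence $J=J_0$ if and only if $L\Xi=\Xi$.

We call a Laplacian *lossless* for the initial state, or for $p$, if
$$L\succeq\Pi,\qquad L\Xi=\Xi. \tag{4}$$
Our problem is to minimize the number of links subject to (4). For later use, note that (4) implies
$$\sum_{i<j}w_{ij}\|p_i-p_j\|^2=\operatorname{tr}(\Xi^TL\Xi)=\|\Xi\|_F^2. \tag{5}$$

**Remark 1.** The weights are computed once, with knowledge of the initial state. The resulting feedback is distributed and reaches consensus from every other state as well. If the true centered configuration is $\Xi+\Delta$, then by (3) the energy exceeds its centralized value by at most $(\phi(\sigma_N)-1)\|\Delta\|_F^2$.

## 4 Main Results

Counting parameters in (4) suggests the number $M(N,d)$, but it proves neither bound. A sparse graph may have a very large second eigenspace, as the star does. Moreover, a solution of $L\Xi=\Xi$ need not be admissible.

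### 4.1 Rigidity Is Necessary

The equation $Lp=\Pi p$ says that the graph, viewed as a bar framework, can balance one particular load. Rigidity says that it can balance every equilibrium load. We pass from one load to all of them by the classical projective invariance of statics; see Izmestiev (2009).

**Theorem 2.** *Suppose that $\mathcal G$ is not rigid in $\mathbb R^d$. For almost every initial state:*

*(a) no Laplacian on $\mathcal G$ satisfies $L\Xi=\Xi$;*

*(b) there is $\varepsilon>0$ such that $J\ge(1+\varepsilon)J_0$ for every admissible Laplacian on $\mathcal G$.*

**Proof.** We first show that $\Pi p\notin\mathcal S_{\mathcal G}(p)$ for at least one regular $p$.

If $d=1$, then $\mathcal G$ is disconnected. The entries of $Lp$ sum to zero on each component, whereas those of $\Pi p$ do not for almost every $p$.

Let $d\ge2$, and suppose that $\Pi q\in\mathcal S_{\mathcal G}(q)$ for every regular $q$. Fix a regular $p$ in which any two points are linearly independent and no three are collinear. For $\theta\in\mathbb R^d$ put
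$$a_i(\theta)=1+p_i^T\theta,\qquad D=\operatorname{diag}(a_1,\dots,a_N).$$
For small $\theta$, the configuration $q=D^{-1}p$ is regular. Hence $(L-\Pi)q=0$ for some Laplacian $L$ on $\mathcal G$.

The symmetric matrix $\Omega=D^{-1}(L-\Pi)D^{-1}$ annihilates both $p$ and $D\mathbf 1=\mathbf 1+p\theta$. It therefore annihilates $\mathbf 1$, and is a Laplacian on the complete graph. Its weight on a pair $ij\notin\mathcal E$ is $-1/(Na_ia_j)$. From $\Omega p=0$ we obtain
$$\sum_{ij\notin\mathcal E}\frac{E_{ij}p}{a_i(\theta)a_j(\theta)}\in\mathcal S_{\mathcal G}(p).$$
If a linear functional $\psi$ vanishes on $\mathcal S_{\mathcal G}(p)$, it follows that
$$\sum_{ij\notin\mathcal E}\frac{\psi(E_{ij}p)}{a_i(\theta)a_j(\theta)}=0. \tag{6}$$
This holds for small $\theta$, and hence as an identity of rational functions.

Fix $ij\notin\mathcal E$. The affine subspace $\{a_i=a_j=0\}$ is nonempty. No other $a_k$ vanishes on all of it, since $a_k$ would then be a linear combination of $a_i$ and $a_j$, making $p_i,p_j,p_k$ collinear. So there is a point $\theta_0$ at which only $a_i$ and $a_j$ vanish. Multiplying (6) by $a_ia_j$ and letting $\theta\to\theta_0$ gives $\psi(E_{ij}p)=0$. Thus $E_{ij}p\in\mathcal S_{\mathcal G}(p)$ for all pairs. As this holds for almost every $p$, the graph is rigid, a contradiction.

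Now consider the matrix whose columns are $\Pi p$ and the $E_{ij}p$, $ij\in\mathcal E$, written as vectors. We have shown that one of its minors of order $r(\mathcal G)+1$ is a nonzero polynomial in $p$. Wherever that minor is nonzero, $p$ is regular and $\Pi p\notin\mathcal S_{\mathcal G}(p)$. This proves (a).

Near such a $p$, the constant rank theorem shows that the configurations with the same edge lengths form a manifold. Its normal space at $p$ is $\mathcal S_{\mathcal G}(p)$. The gradient $2\Pi p$ of $\|\Pi p\|_F^2$ is not normal to it. The manifold therefore contains a $q$ with $\|\Pi q\|_F^2=\rho J_0$ for some $\rho>1$. Every admissible $L$ on $\mathcal G$ satisfies
$$\sum_{k=2}^N\sigma_k\|t_k^T\Xi\|^2=\operatorname{tr}(p^TLp)=\operatorname{tr}(q^TLq)\ge\rho J_0.$$
By (3) and Jensen's inequality, $J\ge\phi(\rho)J_0$. This proves (b). $\square$

### 4.2 A Lossless Network of Bandwidth $d$

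We order the agents by turning a hyperplane through the points $\xi_i$, as in the gift-wrapping algorithm for convex hulls. The fans of Kelly and Micheletti (2014) also start from the convex hull. Here the direction of each turn is chosen to make a certain coefficient decrease, and this monotonicity yields $L\succeq\Pi$.

We use two conditions.

- **(G1)** Any $d+1$ of the points $\xi_i$ are affinely independent.
- **(G2)** If $S,R\subset\mathcal V$ are disjoint, $|S|=d-1$, $R\neq\emptyset$ and $S\cup R\ne\mathcal V$, then the $d$ vectors $\xi_s$ $(s\in S)$ and $\sum_{j\in R}\xi_j$ are linearly independent.

Both hold almost everywhere, because any $N-1$ of the $\xi_i$ can be chosen freely.

**Theorem 3.** *Under (G1) and (G2), the agents can be numbered so that some lossless Laplacian has $w_{ij}=0$ whenever $|i-j|>d$. Its eigenvalue $1$ has multiplicity exactly $d$.*

**Proof.** Put $\hat\xi_i=(1,\xi_i)\in\mathbb R^{d+1}$ and $o=(1,0)\in\mathbb R^{d+1}$. We proceed in stages $k=0,\dots,N-d-1$. At stage $k$, the numbers $1,\dots,k+d$ have been assigned. Let $S_k=\{k+1,\dots,k+d\}$, and let $R_k\ne\emptyset$ be the set of unnumbered agents. We maintain the following property.

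> **(H)** Some linear functional vanishes at $\hat\xi_s$ for all $s\in S_k$ and is positive at $\hat\xi_j$ for all $j\in R_k$.

At stage $0$, we obtain (H) by giving the numbers $1,\dots,d$ to the vertices of a facet of the convex hull.

By (H) and (G1), the vectors $\hat\xi_s$ $(s\in S_k)$ and $b_k=\sum_{j\in R_k}\hat\xi_j$ form a basis. So there is a unique expansion
$$o=\sum_{s\in S_k}c^k_s\hat\xi_s+\mu_kb_k. \tag{7}$$
Extend its coefficients to a vector $c^k\in\mathbb R^N$ by setting $c^k_i=0$ for $i\le k$ and $c^k_j=\mu_k$ for $j\in R_k$. Then
$$\mathbf 1^Tc^k=1,\qquad \Xi^Tc^k=0. \tag{8}$$
By uniqueness, $c^0=\mathbf 1/N$. Also $c^k_{k+1}\ne0$, since otherwise (G2) and $\Xi^Tc^k=0$ would force $c^k=0$.

*Choice of the next agent.* Suppose $|R_k|\ge2$. Let $\alpha$ and $\beta$ be the coordinate functionals of the above basis that correspond to $b_k$ and $\hat\xi_{k+1}$. Put $\gamma=\beta/c^k_{k+1}$. By (H), $\alpha(\hat\xi_j)>0$ for $j\in R_k$, so we may define
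$$\tau_j=\gamma(\hat\xi_j)/\alpha(\hat\xi_j),\qquad j\in R_k.$$
These numbers are distinct. Indeed, the nonzero functional $\tau_j\alpha-\gamma$ vanishes at $\hat\xi_j$ and at the $d-1$ points indexed by $S_k\setminus\{k+1\}$. By (G1), it vanishes at no other point.

Moreover, $\sum_{j\in R_k}\alpha(\hat\xi_j)\tau_j=\gamma(b_k)=0$, so $\tau=\max_j\tau_j$ is positive. Give the number $k+d+1$ to the agent attaining this maximum. The functional $\psi=\tau\alpha-\gamma$ then verifies (H) at stage $k+1$.

Apply $\psi$ to (7) at stages $k$ and $k+1$. Since $\psi(b_{k+1})=\psi(b_k)=\tau$, we get $\tau\mu_k-1=\psi(o)=\tau\mu_{k+1}$. Hence
$$\mu_k-\mu_{k+1}=1/\tau>0. \tag{9}$$

*The weights.* Give the number $N$ to the last agent, and define
$$L=\Pi+\Omega,\qquad \Omega=\sum_{k=0}^{N-d-2}\frac{(c^k-c^{k+1})(c^k-c^{k+1})^T}{\mu_k-\mu_{k+1}}. \tag{10}$$
By (9), $\Omega\succeq0$. By (8), $\Omega\mathbf 1=0$ and $\Omega\Xi=0$. Thus $L$ is a lossless Laplacian.

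Let $j>i+d$. For $k\ge i$ we have $c^k_i=c^{k+1}_i=0$. For $k<i$ we have $j\in R_{k+1}$, so $c^k_j-c^{k+1}_j=\mu_k-\mu_{k+1}$. The sum defining $\Omega_{ij}$ therefore telescopes:
$$\Omega_{ij}=\sum_{k=0}^{i-1}(c_i^k-c_i^{k+1})=c_i^0-c_i^i=\frac1N.$$
Hence $L_{ij}=0$.

Finally, the first nonzero entry of $c^k-c^{k+1}$ is in position $k+1$. These vectors are thus independent, and $\Omega$ has rank $N-d-1$. Its kernel in $\mathbf 1^\perp$ has dimension $d$. $\square$

**Corollary 4.** *For almost every initial state, the least number of links of a lossless Laplacian is $M(N,d)$. If $N>d(d+1)$, then for almost every initial state the least degree of a regular graph that carries a lossless Laplacian is $2d$.*

**Proof.** Apply Theorem 2 to the finitely many graphs on $\mathcal V$. Almost everywhere, the links of a lossless Laplacian form a rigid graph, so there are at least $M(N,d)$ of them. Exactly $M(N,d)$ pairs satisfy $0<j-i\le d$, so Theorem 3 attains the bound.

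These pairs lie in the $2d$-regular circulant graph with steps $1,\dots,d$. A regular graph of smaller degree has at most $dN-N/2<M(N,d)$ edges. $\square$

**Example 5.** Let $d=2$, and let $\xi_1,\dots,\xi_5$ be
$$(-3,0),\quad(-1,1),\quad(0,-2),\quad(1,1),\quad(3,0).$$
Starting from the hull edge $\{1,2\}$, the construction gives $\mu_0=1/5$, $\mu_1=2/17$ and $\mu_2=-2/7$. The seven weights are
$$w_{12}=w_{45}=\tfrac67,\qquad w_{13}=w_{35}=\tfrac37,\qquad w_{23}=w_{34}=\tfrac1{21},\qquad w_{24}=\tfrac43.$$
The spectrum of $L$ is $0,1,1,15/7,27/7$. The bound of Zhang and Hu (2016) gives $J\le\phi(27/7)J_0\approx2.22J_0$, while the actual energy is $J_0$.

### 4.3 Other Control Gains

The problem posed by Zhang and Hu (2016) leaves the gain $K$ free. For most agent models, this freedom saves no link. Recall that a matrix is *nonderogatory* if its minimal and characteristic polynomials coincide. The matrix $A+BK_0$ has this property if its eigenvalues are distinct, and also if $(A,B)$ is controllable with a single input.

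**Theorem 6.** *Suppose that $A+BK_0$ is nonderogatory and $N\ge n+1$. For almost every initial state, if a controller (1) with any gain and any real weights reaches consensus with $J=J_0$, then its links form a rigid graph in $\mathbb R^d$. The minimum number of links over all such controllers is thus $M(N,d)$.*

**Proof.** Put $F=(A+BK_0)^T$ and $Y=\bar X(0)$. Every invariant subspace of the nonderogatory matrix $F$ equals $\ker g(F)$ for a divisor $g$ of its characteristic polynomial. In particular, there are finitely many. So for almost every initial state, $Y$ is injective, and no two nonzero invariant subspaces are orthogonal for the inner product
$$\langle v,v'\rangle=(Yv)^T(Yv').$$
Fix such a state.

If $J=J_0$, then (2) gives $L\bar XK^T=\bar XK_0^T$ for all $t$, and $\bar X(t)=Ye^{Ft}$. Differentiating at $t=0$ yields
$$LYF^jK^T=YF^jK_0^T,\qquad j\ge0. \tag{11}$$
Let $\mathcal R$ and $\mathcal R_0$ be spanned by the columns of all $F^jK^T$ and of all $F^jK_0^T$, respectively. The ARE gives $P_0=\int_0^\infty e^{Ft}K_0^TK_0e^{F^Tt}dt$. Hence $\mathcal R_0$ is the range of $P_0$, which is the range of $Z^T$.

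By (11) and the injectivity of $Y$, the equation $LYv=YTv$ defines a linear map $T$ from $\mathcal R$ onto $\mathcal R_0$, and $T$ commutes with $F$. Since $\mathcal R=\ker g(F)$ for some $g$, we have $T\mathcal R\subseteq\mathcal R$.

The symmetry of $L$ makes $T$ self-adjoint for $\langle\cdot,\cdot\rangle$. Its eigenspaces are mutually orthogonal and $F$-invariant, so there is only one. Thus $T=\lambda I$. Since $\mathcal R_0\ne0$, we get $\lambda\ne0$ and $\mathcal R=\mathcal R_0$. It follows that $L\Xi=\lambda\Xi$, and Theorem 2(a) applies to $L/\lambda$. $\square$

### 4.4 Cooperation Suffices for $d\le3$

The weights in (10) may be negative. With at most three unstable modes, a different graph avoids this at no cost in links.

We use the Hessian of the volume of a polytope, which Izmestiev (2010) identified with the matrix of Lovász (2001). Its sign pattern, kernel and signature are known from that work. The additional step is to choose the polytope so that $\mathbf 1$ is an eigenvector, which turns the Hessian into a Laplacian after a shift.

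**Theorem 7.** *Let $d\le3$, and let $\xi_1,\dots,\xi_N$ be distinct. There is a cooperative lossless Laplacian whose links form a path if $d=1$, an outerplanar graph if $d=2$, and a planar graph if $d=3$. In each case it has at most $M(N,d)$ links.*

**Proof.** The edge bounds $N-1$, $2N-3$ and $3N-6$ for these classes equal $M(N,d)$. It remains to construct the Laplacians.

*The case $d=3$, with any three $\xi_i$ linearly independent.* For $h\in\mathbb R^N$ define
$$C(h)=\{z\in\mathbb R^3:\xi_i^Tz\le h_i\text{ for all }i\},\qquad V(h)=\operatorname{vol}C(h).$$
The set $C(h)$ is bounded, because the $\xi_i$ span $\mathbb R^3$ and sum to zero. By Lemma A.1, $V$ is of class $C^2$ on $\mathbb R^N$, and
$$\partial_i\partial_jV(h)=\frac{\ell_{ij}(h)}{\|\xi_i\times\xi_j\|}\ge0\qquad(i\ne j). \tag{12}$$
Here $\ell_{ij}(h)$ is the length of the part of $C(h)$ on which constraints $i$ and $j$ are both equalities. Since $C(h+\Xi z)=C(h)+z$, the function $V$ is invariant under $h\mapsto h+\Xi z$.

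We maximize $f=\mathbf 1^T\nabla V$ on the hyperplane $\mathbf 1^Th=1$. As $V\ge0$, its gradient vanishes wherever $V$ does. So $f(h)>0$ implies $V(h)>0$. In that case, take $z\in C(h)$. The vector $h-\Xi z$ is nonnegative, has the same sum as $h$, and gives the same value of $f$. Furthermore, Euler's identity gives $f(\mathbf 1/N)=3NV(\mathbf 1/N)>0$. By compactness of the standard simplex, $f$ attains a positive maximum on the hyperplane, say at $h$.

Let $H=\nabla^2V(h)$. The Lagrange condition reads $H\mathbf 1=\nu\mathbf 1$. Since $f$ is homogeneous of degree two,
$$\nu=h^TH\mathbf 1=h^T\nabla f(h)=2f(h)>0.$$
Translation invariance gives $H\Xi=0$.

For $0\le t\le1$ we have $C((1-t)h'+th'')\supseteq(1-t)C(h')+tC(h'')$. By the Brunn–Minkowski inequality, $V^{1/3}$ is therefore concave near $h$. This gives
$$H\preceq\frac{2}{3V(h)}\nabla V(h)\nabla V(h)^T.$$
So $H$ has at most one positive eigenvalue, counted with multiplicity. That eigenvalue is $\nu$, and $H$ is negative semidefinite on $\mathbf 1^\perp$. Consequently
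$$L=I-H/\nu$$
satisfies $L\mathbf 1=0$, $L\succeq\Pi$ and $L\Xi=\Xi$. It is cooperative by (12).

If $ij$ is a link, then the planes of constraints $i$ and $j$ contain a common edge of the three-dimensional polytope $C(h)$. No three of the planes share a line, so these two planes carry the two facets at that edge. The links therefore lie in the dual graph of $C(h)$, which is planar.

*The case $d=3$ in general.* Approximate $\Xi$ by centered configurations of the kind just treated. The limiting points are distinct, so (5) bounds the nonnegative weights. Along a subsequence, the planar graph is constant and the weights converge. The limit satisfies (4).

*The cases $d=2$ and $d=1$.* We descend one dimension at a time by coning. Apply the result in dimension $d+1$ to the $N+1$ distinct, centered points
$$\xi_0'=(0,-N),\qquad \xi_i'=(\xi_i,1)\quad(1\le i\le N),$$
and let $L'$ be the resulting Laplacian. The last coordinate vector $\mathbf 1-(N+1)e_0$ is fixed by $L'$. Hence
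$$L'e_0=e_0-\frac{1}{N+1}\mathbf 1.$$
So agent $0$ is linked to every other agent, with weight $1/(N+1)$.

Deleting its row and column leaves $L''+I/(N+1)$, where $L''$ is the Laplacian of the remaining links. Restricting $L'$ to vectors $(0,v)$ with $v\perp\mathbf 1$ shows that
$$L''\succeq\tfrac N{N+1}\Pi,\qquad L''\Xi=\tfrac N{N+1}\Xi.$$
Thus $\frac{N+1}NL''$ is cooperative and lossless. In particular, its graph is connected.

Deleting a vertex adjacent to all others turns a planar graph into an outerplanar one. It turns an outerplanar graph into a disjoint union of paths. This gives the assertions for $d=2$ and then for $d=1$. $\square$

### 4.5 Competition Can Be Necessary for $d\ge4$

The obstruction is a slightly distorted cross-polytope. To analyse it, we write $N(L-\Pi)$ as a Gram matrix, in the manner of Kotlov et al. (1997). Missing links then correspond to inner products equal to $1$.

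For $s\ge4$, fix numbers with
$$\kappa_1=\dots=\kappa_{s-1}=\kappa<\kappa_s<1,\qquad \kappa^3>\frac{s-1}{s+1},$$
and put $m_s=M(2s,s)+\max\{1,\,s(s-4)/4\}$.

**Lemma 8.** *Suppose that $2s$ Euclidean vectors $v_a,v_{a'}$, $1\le a\le s$, sum to zero and satisfy $v_{a'}=\kappa_av_a$. Suppose also that any two with different indices have inner product at most $1$. Then at least $m_s$ pairs have inner product less than $1$.*

**Proof.** Call a pair *tight* if its inner product is $1$. For $a\ne b$, the pairs $a'b$ and $a'b'$ are not tight, since their inner products are $v_a^Tv_b$ times a number in $(0,1)$. The pair $aa'$ gives $\|v_a\|^2\le1/\kappa_a\le1/\kappa$.

Let $\Gamma$ be the graph on $\{1,\dots,s\}$ formed by the tight pairs $ab$. Suppose that $a$ has $g-1\ge1$ neighbours in $\Gamma$. The Cauchy–Schwarz inequality gives $\|v_a\|^2\ge\kappa$, and $v_a^Tv_b\ge-1/\kappa$ for every $b$. Since $2\kappa\le1+\kappa_b\le2$,
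$$0=\sum_{b=1}^s(1+\kappa_b)\,v_a^Tv_b\ge2\kappa^2g-\frac{2(s-g)}{\kappa}.$$
Hence $g\le s/(1+\kappa^3)<(s+1)/2$, that is, $g\le s/2$. The number of tight pairs is therefore at most
$$s+\frac s2\Big(\frac s2-1\Big)=\frac{s(s+2)}4.$$
Since $\binom{2s}2-s(s+2)/4=M(2s,s)+s(s-4)/4$, the lemma follows for $s\ge5$.

For $s=4$, we must exclude six tight pairs. In that case all pairs $aa'$ are tight, and $\Gamma$ is a perfect matching. After permuting $1,2,3$, its edges are $12$ and $34$. The vectors sum to zero, so
$$\|(1+\kappa)v_1+(1+\kappa)v_2\|^2=\|(1+\kappa)v_3+(1+\kappa_4)v_4\|^2.$$
Using $\|v_a\|^2=1/\kappa_a$, this becomes $\chi(\kappa)=\chi(\kappa_4)$, where
$$\chi(t)=(1+t)^2/t+2(1+\kappa)(1+t).$$
On $[\kappa,1]$ we have $t^{-2}<5/3$, so $\chi'(t)=3+2\kappa-t^{-2}>0$. This is a contradiction. $\square$

**Theorem 9.** *Suppose that $d\ge4$ and $N=2d$, or that $d\ge9$ and $N>2d$. For almost every initial state in some nonempty open set, every cooperative lossless Laplacian has more than $M(N,d)$ links. For $N=2d$, the excess is at least $\max\{1,d(d-4)/4\}$.*

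**Proof.** We define a configuration $p^*$ with $2s$ *core* agents, labelled $a$ and $a'$ for $1\le a\le s$.

- If $N=2d$, let $s=d$, $p_a^*=\kappa_ae_a$ and $p^*_{a'}=-e_a$.
- If $N>2d$, let $s=d-1$, $p_a^*=(\kappa_ae_a,1)$ and $p^*_{a'}=(-e_a,1)$. Put all other agents at $0$.

We claim that, for all $p$ near $p^*$, every cooperative lossless Laplacian has at least $m_s$ links inside the core.

Otherwise, take counterexamples with $p\to p^*$. Each core point of $p^*$ differs from all other points. So (5) bounds the weights of all links that meet the core. Along a subsequence, the core rows of $N(L-\Pi)$ converge, and the limiting rows annihilate $\mathbf 1$ and $p^*$.

Let $\Omega\succeq0$ be the limiting core block. Its off-diagonal entries are limits of $1-Nw_{ij}$. They are at most $1$, and fewer than $m_s$ pairs have an entry below $1$.

In both cases, $\Omega$ annihilates the all-one vector and the vectors $\kappa_ae_a-e_{a'}$. For $N=2d$ this is immediate. For $N>2d$, the rows of $p^*$ outside the core vanish, and its last column is the indicator of the core. Writing $\Omega$ as a Gram matrix now contradicts Lemma 8. This proves the claim, and with it the theorem for $N=2d$.

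Let $N>2d$. By Theorem 2, for almost every $p$ near $p^*$, the matrices $E_{ij}p$ of the links span a space of dimension $M(N,d)$. Those of the core links span dimension at most $M(2s,d)=M(2s,s)+s-1$. The number of links therefore exceeds $M(N,d)$ by at least
$$m_s-M(2s,d)=\frac{s^2-8s+4}4,$$
which is positive for $s\ge8$. $\square$

**Example 10.** Take eight agents with $d=4$, and let $p$ be close to
$$0.9e_1,\quad0.9e_2,\quad0.9e_3,\quad0.95e_4,\quad-e_1,\quad-e_2,\quad-e_3,\quad-e_4.$$
Almost every such state has a lossless Laplacian with $22$ links. Every one of these Laplacians has a negative weight, since a cooperative one needs at least $23$ links.

**Remark 11.** Paths, outerplanar graphs and planar graphs are, among connected graphs, the first three levels of the invariant of Colin de Verdière (1990). Theorem 7 realizes every centered configuration of distinct points at the corresponding level, using an ordinary Laplacian. Theorem 9 shows that the accompanying edge count $M(N,d)$ fails in the next dimension.

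## 5 Conclusion and Future Work

For almost every initial state, the Riccati controller attains the centralized consensus energy with $dN-d(d+1)/2$ links, and with no fewer. This number depends on the agent model only through its number $d$ of unstable modes. Competition saves no link when $d\le3$. For each $d\ge4$, it saves links for $2d$ agents on a set of initial states of positive measure.

Several questions remain. We have not determined the exact cooperative minimum for $d\ge4$, nor whether Theorem 9 extends to all large $N$ when $4\le d\le8$. We also do not know whether every rigid graph carries a lossless Laplacian on some open set of initial states. Finally, it would be useful to compute the ordering and the weights of Theorem 3 in a distributed way.

## A Smoothness of the Volume

Formula (12) is classical when every constraint defines a facet; see Izmestiev (2010). The maximization in Theorem 7 needs it on all of $\mathbb R^N$.

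**Lemma A.1.** *Suppose that $\xi_1,\dots,\xi_N\in\mathbb R^3$ sum to zero and any three are linearly independent. Then $V\in C^2(\mathbb R^N)$, and (12) holds everywhere.*

**Proof.** Parametrize the line $\{z:\xi_i^Tz=h_i,\ \xi_j^Tz=h_j\}$ by arc length in the direction $\xi_i\times\xi_j$, starting from its point nearest the origin. By linear independence, each remaining constraint is an upper or a lower bound on the parameter, and that bound is linear in $h$. Both kinds occur, since the $\xi_k$ sum to zero. So $\ell_{ij}$ is the positive part of the least upper bound minus the greatest lower bound. It is therefore continuous.

Let $f_i(h)$ be the area of $C(h)\cap\{\xi_i^Tz=h_i\}$, divided by $\|\xi_i\|$. Fubini's theorem gives, for $j\neq i$,
$$V(h)=\int_{-\infty}^0f_i(h+te_i)\,dt,\qquad f_i(h)=\int_{-\infty}^0\frac{\ell_{ij}(h+te_j)}{\|\xi_i\times\xi_j\|}\,dt.$$
By the second identity, the restriction of $f_i$ to the hyperplane $h_i=0$ has continuous partial derivatives. Translation invariance gives
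$$f_i(h)=f_i\big(h-h_i\,\Xi\xi_i/\|\xi_i\|^2\big),$$
and the argument on the right lies in that hyperplane. Hence $f_i\in C^1(\mathbb R^N)$. The first identity now gives $\partial_iV=f_i$, and the second gives (12). $\square$
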